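# Iterative Filtering for Agnostic Learning with Heavy Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomial regression learns halfspaces agnostically under distributions with exponential tails. Bun and Steinke proved that it fails at every degree once the tails are slightly heavier, and asked whether other basis functions can succeed. We construct such basis functions by treating the tails as contamination and applying a new form of the iterative polynomial filter of Klivans, Stavropoulos, Tian and Vasilyan. A single algorithm achieves error $\mathsf{opt}+\epsilon$ in the following settings.

1. It runs in time $d^{\tilde O(1/\epsilon^2)}$, which is nearly optimal even for Gaussians, under unknown linear images of independent sources with stretched-exponential tails. The same holds for densities $V^{-(d+\nu)}$ with $V$ convex and $\nu\ge1$, which need not have a mean. Both results assume a rough normalization analogous to isotropy.
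2. It runs in polynomial time under every anti-concentrated distribution in which no two sets of mass $\epsilon$ are far apart, with no assumption on moments.
3. It handles mixtures of $M$ such distributions, at arbitrary locations and exponentially different scales, at an extra cost of $\mathrm{poly}(M)$.

The results extend to functions of halfspaces and to adversarially contaminated samples.

## 1 Introduction

Agnostic learning asks for a classifier that competes with the best concept in a class, with no assumption on the labels. For halfspaces this is believed to be intractable unless the marginal distribution is restricted [Dan16], so the question is which restrictions are needed. We use the following model, in which $\eta=0$ is ordinary agnostic learning.

**Definition 1.1 (Agnostic Learning with Contamination).** *Let $\bar{\mathcal D}$ be a distribution on $\mathbb R^d\times\{\pm1\}$ with marginal $\mathcal D$, let $\mathcal C$ be a concept class, and let $\mathsf{opt}=\inf_{f\in\mathcal C}\mathbb P_{\bar{\mathcal D}}[f(x)\ne y]$. A set $S_{\rm cln}$ of $n$ independent examples is drawn from $\bar{\mathcal D}$. An adversary inspects it and replaces at most $\eta n$ examples to form $S_{\rm inp}$. Given $S_{\rm inp}$, the learner must output $h$ with $\mathbb P_{\bar{\mathcal D}}[h(x)\neq y]\le \mathsf{opt}+2\eta+\epsilon$.*

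**The Exponential-Tail Barrier.** The standard algorithm is $L_1$ polynomial regression, which works for log-concave and sub-exponential marginals [KKMS08, KKM13]. Bun and Steinke [BS15] showed that it goes little further. They call a density *log-superlinear* (LSL) if it is at least $c\exp(-|t|^\alpha)$ for some $\alpha<1$. Under such a density, all polynomials stay a constant $L_1$ distance away from the sign function. They left the following question open: *can other basis functions be used to learn halfspaces under LSL distributions?*

A lower bound on the density is not by itself enough for learning (Section 5). The substance of the question is whether the heavy-tailed relatives of the Gaussian and log-concave families are learnable. We show that they are.

**Tails as Contamination.** Polynomials fail under heavy tails because a few points give them enormous values. Adversarial contamination causes the same problem. There, [KSTV25] overcame it by repeatedly finding a polynomial with too large an average and removing the points responsible. We apply this idea to data that may contain no outliers at all. Our analysis uses the following condition, in which $G\sim\mathcal N(0,I_d)$.

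**Definition 1.2 (Tame Distributions).** *Let $K\in\mathbb N$ and $\gamma,\epsilon\in(0,1)$. The law of $X$ is $(K,\gamma,\epsilon)$-tame if, on an extension of the probability space, there are random vectors $U,Z$ and at most $K$ disjoint events $E_j$ of total probability at least $1-\epsilon$, together with centers $a_j\in\mathbb R^d$, scales $s_j\in[2^{-K},2^K]$ and weights $\pi_j\ge0$ with $\sum_j\pi_j\le1$, such that:*

1. *$X=a_j+s_j(U+Z)$ on $E_j$.*
2. *$\mathbb E[\mathbb 1_{E_j}\varphi(U)]\le\pi_j\,\mathbb E\varphi(G)$ for every convex $\varphi\ge0$ with $\varphi(0)=0$.*
3. *$\mathbb E[\mathbb 1_{E_j}\langle v,Z\rangle^2]\le\pi_j(\gamma\epsilon^2)^2$ for every unit vector $v$.*
4. *$\sum_j\mathbb P[E_j\text{ and }|\langle v,X\rangle-\theta|\le\gamma s_j]\le\epsilon$ for every unit vector $v$ and $\theta\in\mathbb R$.*

Heavy tails can enter through the scales, through $Z$, and through the unrestricted mass $\epsilon$. The learner is given only $K,\gamma,\epsilon$.

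### 1.1 Our Results

Theorem 4.1 learns halfspaces under any tame marginal to error $\mathsf{opt}+2\eta+O(\epsilon)$ in time $\mathrm{poly}(K)\,d^{\tilde O(1/\gamma^2)}$. The algorithm is $L_1$ regression over basis functions computed from the unlabeled points. Table 1 lists the consequences.

| Marginal | Runtime | Statement |
|---|---|---|
| Linear image of independent sources with tails $e^{-t^\alpha}$, any fixed $\alpha>0$ | $d^{\tilde O(1/\epsilon^2)}$ | Proposition 4.5 |
| The same, with only $q>2$ bounded moments | $d^{\tilde O(\epsilon^{-2-12/(q-2)})}$ | Proposition 4.5 |
| Density $V^{-(d+\nu)}$ with $V$ convex, $\nu\ge1$ | $d^{\tilde O(1/\epsilon^2)}$ | Proposition 4.6 |
| No two sets of mass $\epsilon$ at distance $r$ | $d^{\tilde O(r^2)}$ | Proposition 4.2 |
| Mixture of $M$ of the above | times $\mathrm{poly}(M)$ | Proposition 4.7 |

*Table 1: Time to learn halfspaces to error $\mathsf{opt}+2\eta+O(\epsilon)$. The normalization and anti-concentration hypotheses appear in the cited statements.*

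Every row contains LSL distributions. To our knowledge, no algorithm with error $\mathsf{opt}+\epsilon$ and runtime $d^{O_\epsilon(1)}$ was known for any row, even for $\eta=0$. Proposition 4.7 also covers the rotationally invariant LSL families listed in [BS15].

### 1.2 Our Techniques

**Iterative Filtering.** We keep the architecture of [KSTV25]: filter until no polynomial in a tractable family has a large average, control the loss of clean points by a selectivity parameter $R$, and then run $L_1$ regression. As in that work, the factor $2$ on $\eta$ arises because the approximator is essentially bounded by $1$ on the surviving outliers.

The filter of [KSTV25] needs samples from a hypercontractive reference distribution, and we have none. We instead test only *convex* polynomials, and compare them with their Gaussian expectations.

**Moving and Recentering.** Deletion alone is not enough. With many independent heavy-tailed sources, every point is an outlier in some direction. We therefore let each point respond to a violated test in three ways: it can lose weight, it can move, or it can choose a different sample point as its origin. A quadratic test keeps the movement small in every fixed direction. The choice of origin handles mixtures without recovering their components.

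We run the filter at increasing scales. At each scale, the points of the other scales act as heavy contamination in the sense of [KSTV25]. For this reason the degree does not depend on how widely the scales are spread.

**Verifying Tameness.** Suppose no two sets of mass $\epsilon$ are far apart. We show that deleting mass $\epsilon$ leaves exponential concentration. We then show that an exponentially concentrated vector is the sum of a vector dominated by a Gaussian and a vector of very small covariance.

### 1.3 Related Work

**Agnostic Learning beyond Gaussians.** Error $\mathsf{opt}+\epsilon$ is achievable for arbitrary product distributions in *known* coordinates [BOW10] and for high-temperature graphical models [CGMV26]. Polynomial approximation has been extended up to Carleman's condition [KW25], which excludes LSL tails. Recent multiplicative approximations [DKM26, Zhe26] assume log-concavity.

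For dependent heavy-tailed data, the closest results give error $O(\mathsf{opt})+\epsilon$ for homogeneous halfspaces [BZ17, DKTZ20]. The $s$-concave distributions of [BZ17] correspond to $\nu\ge d+3$ in Table 1.

**Sources of Our Tools.** The regret view of filtering appears in [HLZ20], and [PP25] study outliers combined with perturbations that are small in each direction. Gaussian comparison is used to certify moments in [DHPT25]. See [HST26] for its relation to sums of Gaussian vectors. Band-limited smoothing followed by Taylor expansion is the FT-mollification of [DKN10]. Lemma 4.3 adapts a standard way of finding expanding subgraphs [Kri19]. The Markov chain in Lemma 4.4 is the proximal sampler [LST21]; see also [KP23].

## 2 Notation

We assume $d\ge3$ and $\epsilon\le1/10$. The Euclidean norm is $|\cdot|$, and $C,c_0$ denote positive universal constants that may change between occurrences. The notation $\tilde O$ hides polylogarithmic factors in its argument and in $1/\epsilon$. Samples are multisets. We count arithmetic operations and treat linear programs, semidefinite programs and eigenvector problems as solved exactly.

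We write $U\preceq LG$ if $\mathbb E\varphi(U)\le\mathbb E\varphi(LG)$ for all convex $\varphi\ge0$ with $\varphi(0)=0$. Such functions satisfy
$$\varphi(tu)\le t\,\varphi(u)\qquad(0\le t\le1).\tag{1}$$

## 3 Iterative Filtering without a Reference Sample

Fix an even $k\ge2$ and put $\sigma=\gamma\epsilon^2$. A homogeneous polynomial $P$ is *SoS-convex* if $w^\top\nabla^2P(u)w$ is a sum of squares in $(u,w)$ [HN10].

**Definition 3.1 (Tests and Patches).** *A test is a function*
$$\ell(u,z)=P(u)+\frac{\langle v,z\rangle^2}{4\sigma^2},$$
*where $|v|\le1$ and $P$ is an SoS-convex homogeneous polynomial of degree $k$ with $\mathbb EP(2G)\le1$. A patch consists of a center $c\in\mathbb R^d$, a scale $\tau>0$, a weight $\rho:\mathbb R^d\to[0,1]$ and a map $u:\mathbb R^d\to\mathbb R^d$. Its residual is $z(x)=(x-c)/\tau-u(x)$.*

Tests are convex, even and nonnegative. Maximizing a weighted average over all tests takes one semidefinite program of size $d^{O(k)}$ and one eigenvector computation.

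In the analysis, each clean point $x$ carries its own copy of the variables in Definition 1.2, written $U_x,Z_x$. We set $s(x)=s_j$ if the point falls in $E_j$, and $s(x)=0$ if it falls in none of the events.

**Theorem 3.2 (Iterative Filtering).** *Let $\delta\in(0,1)$, $\Lambda=(4d/\epsilon)^k/\sigma^2$ and $N=\lceil CK^2\Lambda^4\log(K\Lambda/\delta)\rceil$. On any set $S_{\rm inp}$ of $n\ge N$ points, Algorithm 1 runs in time $\mathrm{poly}(n)$ and outputs $\mathrm{poly}(N)$ patches $(c_i,\tau_i,\rho_i,u_i)$ with $\sum_i\rho_i\le1$ such that the following hold.*

1. *If $S_{\rm inp}$ is obtained by replacing any part of a sample $S_{\rm cln}$ from a $(K,\gamma,\epsilon)$-tame distribution, then with probability at least $1-\delta$,*
$$\frac1n\sum_{x\in S_{\rm cln}\cap S_{\rm inp}}\Big(1-\sum_{i:\,\tau_i\le2s(x)}\rho_i(x)\Big)\le13\epsilon .$$
2. *For every unit vector $v$,*
$$\frac1n\sum_{x\in S_{\rm inp}}\sum_i\rho_i(x)\langle v,u_i(x)\rangle^k\le\frac{2^k(k-1)!!}{\epsilon},\qquad\frac1n\sum_{x\in S_{\rm inp}}\sum_i\rho_i(x)\langle v,z_i(x)\rangle^2\le\frac{4\sigma^2}{\epsilon}.$$
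3. *The patches can be evaluated at any $x\in\mathbb R^d$ by a fixed program with $\mathrm{poly}(N)$ real parameters, using $\mathrm{poly}(N)$ arithmetic operations and comparisons.*

---

**Algorithm 1: Iterative Filtering with Moves**

Set $R=1/\epsilon$, $b=\sqrt{d/\epsilon}$, $\mu_0=\epsilon/K$ and $T=\lceil9\Lambda^4\ln^2(N+1)/\mu_0^2\rceil$. Draw $N$ *pivots* independently and uniformly from $S_{\rm inp}$. Set $\omega(x)=1$ for all $x$.

For $\tau=2^{-K},2^{-K+1},\dots,2^K$, repeat the following *phase* until it fails.

1. The *options* of a point $x$ are a symbol $\bot$ and the pivots $c$ with $|x-c|\le4b\tau$. Let $\lambda(x)$ be the uniform distribution on the options, and set $u_c(x)=0$. Throughout, $z_c(x)=(x-c)/\tau-u_c(x)$.
2. For $t=1,\dots,T$:
   - Let $\mu=\frac1n\sum_{x}\omega(x)\sum_{c\neq\bot}\lambda_c(x)$. Find a test $\ell_t$ maximizing
   $$\Psi(\ell)=\frac1n\sum_{x\in S_{\rm inp}}\omega(x)\sum_{c\ne\bot}\lambda_c(x)\,\ell(u_c(x),z_c(x)).$$
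   - If $\mu\ge\mu_0$ and $\Psi(\ell_t)\le R\mu$, the phase *succeeds*. Output the patch $(c,\tau,\omega\lambda_c,u_c)$ for each pivot $c$, set $\omega\leftarrow\omega\lambda_\bot$, and end the phase.
   - *Filter.* For each $x$, give option $c$ the loss $\ell_t(u_c(x),z_c(x))$ and give $\bot$ the loss $R$. Multiply the probability of each option by $1-\mathrm{loss}/(\Lambda\sqrt T)$ and renormalize $\lambda(x)$.
   - *Move.* For each $x$ and option $c\neq\bot$, update $u_c(x)$ by a gradient step of size $1/\sqrt T$ on $u\mapsto\ell_t(u,(x-c)/\tau-u)$, followed by projection onto $[-2b,2b]^d$.
3. If all $T$ rounds pass without success, the phase *fails*.

---

The option $\bot$ means removal from the current phase. A point drifts toward it when the tests stay above $R$ on average, however the point moves or recenters. Removed weight is reconsidered in later phases.

*Proof of Theorem 3.2.* A successful phase lowers the average of $\omega$ by its value $\mu\ge\mu_0$. So these values sum to at most $1$, and there are at most $K/\epsilon$ successful phases. There are $2K+1$ failed phases. This gives the runtime and the number of patches. At all times, $\omega=1-\sum_i\rho_i$, where the sum is over the patches output so far.

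Adding the stopping conditions of the successful phases gives $\frac1n\sum_x\sum_i\rho_i\,\ell(u_i,z_i)\le R$ for every test $\ell$. Part 2 follows by taking $P(u)=\langle v,u\rangle^k/(2^k(k-1)!!)$.

For part 3, the state of a point depends only on that point, the pivots, and the scales, tests and lengths of the successful phases. The program takes these as parameters and replays the updates.

We now prove part 1. Define the *gain* of $x$ in round $t$ to be $R$ minus its expected loss:
$$g_t(x)=\sum_{c\neq\bot}\lambda_c(x)\big(R-\ell_t(u_c(x),z_c(x))\big).$$

**Claim 1.** *In a failed phase, every $x$ satisfies $\frac1T\sum_tg_t(x)\ge-\mu_0$. Moreover, for every option $c\ne\bot$ and every $u\in[-2b,2b]^d$,*
$$\frac1T\sum_tg_t(x)\ge R-\frac1T\sum_t\ell_t\Big(u,\frac{x-c}\tau-u\Big)-\mu_0 .$$

*Proof.* For a unit vector $e$, Jensen's inequality gives $1\ge\mathbb EP(2G)\ge\mathbb EP(2\langle G,e\rangle e)\ge P(2e)$. Hence
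$$0\le P(u)\le(|u|/2)^k.\tag{2}$$
Convexity then gives $|\nabla P(u)|\le\max_{|e|=1}P(u+e)\le((|u|+1)/2)^k$.

On the cube we have $|u|\le2d/\sqrt\epsilon$ and $|(x-c)/\tau-u|\le6d/\sqrt\epsilon$. So all losses, all gradient norms, and the diameter of the cube are at most $\Lambda$. By Fact A.1, the regrets of the two updates add up to at most $3\Lambda^2\sqrt T\ln(N+1)\le\mu_0T$. Comparing with $\bot$, and then with the pair $(c,u)$, proves the claim. ∎

Round each $s_j$ up to a power of two, $\hat s_j\le 2s_j$, and shrink $U,Z$ accordingly. By (1), conditions 1–3 of Definition 1.2 still hold.

Call a clean point *good* if it lies in some $E_j$ and $|U_x|,|Z_x|\le b$. Let $\Gamma_j$ be the set of good points of $E_j$ that remain in $S_{\rm inp}$, and let $N_j$ be the number of pivots in $\Gamma_j$. Call $j$ *large* if $|\Gamma_j|\ge\epsilon n/K$.

**Claim 2.** *With probability at least $1-\delta$, at most $4\epsilon n$ clean points are not good, and for every large $j$ and every test $\ell$ we have $N_j\ge1$ and*
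$$\frac1n\sum_{x\in\Gamma_j}\frac1{N_j}\sum_{\text{pivots }c\in\Gamma_j}\ell(U_x-U_c,Z_x-Z_c)\le3\Big(\pi_j+\frac1K\Big).$$

*Proof.* The expectations of $|U|^2$ and $|Z|^2$ over $\bigcup_jE_j$ are at most $d$. By Markov's inequality, a point fails to be good with probability at most $3\epsilon$. Hoeffding's inequality gives the first assertion.

Put $\bar\ell(x)=\ell(2U_x,2Z_x)$. Conditions 2 and 3 give $\mathbb E[\mathbb 1_{E_j}\bar\ell\,]\le2\pi_j$. By (2) and polarization, the symmetric coefficient tensor of $P(2u)$ has entries of absolute value at most $e^k$. So $\bar\ell$ is a linear combination of at most $d^k+d^2$ fixed monomials in $U/b$ and $Z/b$, and the absolute values of its coefficients sum to at most $(edb)^k+(db/\sigma)^2\le\Lambda^2$.

On good points these monomials lie in $[-1,1]$. Apply Hoeffding's inequality with accuracy $1/(K\Lambda^2)$ to each monomial times the indicator of being a good point of $E_j$. Do this first for the clean sample, and then for the pivots conditionally on the sample. Since $\bar\ell\ge0$, we obtain, for all $j$ and $\ell$ simultaneously,
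$$\frac1n\sum_{x\in\Gamma_j}\bar\ell(x)\le2\pi_j+\frac1K,\qquad\frac1N\sum_{\text{pivots }c\in\Gamma_j}\bar\ell(c)\le2\pi_j+\frac2K .$$

A Chernoff bound gives $N_j\ge N|\Gamma_j|/(2n)$ for every large $j$. Convexity and evenness give $\ell(U_x-U_c,Z_x-Z_c)\le\frac12(\bar\ell(x)+\bar\ell(c))$. So the sum in the claim is at most $\frac12(2\pi_j+\frac1K)+(2\pi_j+\frac2K)$. ∎

Assume the conclusion of Claim 2. Consider the failed phase at scale $\tau$, and write $\omega_\tau$ for the weights during that phase. In every round either $\mu<\mu_0$ or $\Psi(\ell_t)>R\mu$, so
$$\frac1n\sum_x\omega_\tau(x)g_t(x)=R\mu-\Psi(\ell_t)\le R\mu_0.\tag{3}$$

Let $J_\tau$ be the set of large $j$ with $\hat s_j=\tau$. For $j\in J_\tau$ and $x,c\in\Gamma_j$,
$$(x-c)/\tau=(U_x-U_c)+(Z_x-Z_c).$$
So every pivot $c\in\Gamma_j$ is an option of $x$, and $u=U_x-U_c$ lies in the cube. For these points $x$, apply the second bound of Claim 1 and average over $c$. For all other points, apply the first bound. Using (3), Claim 2 and $\omega_\tau\le1$,
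$$\frac Rn\sum_{j\in J_\tau}\sum_{x\in\Gamma_j}\omega_\tau(x)\le(R+1)\mu_0+3\sum_{j\in J_\tau}\Big(\pi_j+\frac1K\Big).$$

At most $K$ of the sets $J_\tau$ are nonempty. Summing over them gives
$$\frac1n\sum_{j\text{ large}}\sum_{x\in\Gamma_j}\omega_{\hat s_j}(x)\le2K\mu_0+\frac6R=8\epsilon .$$
Here $\omega_{\hat s_j}=1-\sum_{i:\tau_i\le\hat s_j}\rho_i$. The remaining clean points are either not good or belong to an index that is not large, and there are at most $5\epsilon n$ of them. This proves part 1. ∎

## 4 Applications

### 4.1 Agnostic Learning

Let $\mathcal C_m$ be the class of all Boolean functions of $m$ halfspaces, with arbitrary thresholds.

**Theorem 4.1 (Tameness Implies Agnostic Learning).** *Suppose $\mathcal D$ is $(K,\gamma,\epsilon)$-tame. In the model of Definition 1.1 with $\mathcal C=\mathcal C_m$, there is an algorithm whose hypothesis has error at most $\mathsf{opt}+2\eta+O(m\epsilon)$ with probability at least $1-\delta$. Its time and sample complexity are*
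$$\mathrm{poly}\big(K,(d/\epsilon)^k,\log(1/\delta)\big),\qquad\text{where } k=O\big(m^2\gamma^{-2}\log^2(1/\epsilon)\big).$$
*The algorithm does not need to know $\eta$.*

*Proof.* Put $l=\lceil\log_2(1/\epsilon)\rceil$ and $B=4\pi l/\gamma$. Let $k$ be the least even integer that is at least $30m^2B^2$. The algorithm has three steps.

1. Run Algorithm 1 with failure probability $\delta/3$.
2. Find $\hat p$ minimizing $\sum_{(x,y)\in S_{\rm inp}}|y-p(x)|$ over the linear space
$$\mathcal F=\Big\{x\mapsto\sum_i\rho_i(x)\,q_i(u_i(x))\ :\ \deg q_i<k\Big\}.$$
3. Output $h=\mathrm{sign}(\hat p-t)$, where $t$ minimizes the number of mistakes on $S_{\rm inp}$.

The space $\mathcal F$ has dimension $\mathrm{poly}(N)$. By part 3 of Theorem 3.2 and Fact A.3, all possible outputs belong to a fixed class of VC dimension $\mathrm{poly}(N)$, independent of $n$. So for a suitable $n=\mathrm{poly}(N)$, with probability $1-\delta/3$, the true error of $h$ exceeds its error on $S_{\rm cln}$ by at most $\epsilon$. Its error on $S_{\rm cln}$ exceeds its error on $S_{\rm inp}$ by at most $\eta$. By Fact A.2, it remains to find $p^*\in\mathcal F$ with
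$$\frac1{2n}\sum_{(x,y)\in S_{\rm inp}}|y-p^*(x)|\le\mathsf{opt}+\eta+O(m\epsilon).\tag{4}$$

**Smoothing.** Fix a concept $f(x)=g(\mathrm{sign}(Wx-\theta))$ with error at most $\mathsf{opt}+\epsilon$. Here $W$ has $m$ unit rows and the sign is taken coordinatewise.

Let $\psi$ be the probability density proportional to $\mathrm{sinc}^{2l}(2\pi t/\gamma)$, where $\mathrm{sinc}(t)=\sin(t)/t$. Its Fourier transform is supported in $[-B,B]$. Since $|\mathrm{sinc}(t)|\le1/|t|$ everywhere and $\mathrm{sinc}(t)\ge2/\pi$ on $[-\pi/2,\pi/2]$, the mass of $\psi$ outside $[-\gamma/2,\gamma/2]$ is at most $2\cdot4^{-l}\le\epsilon$. Define
$$F=(g\circ\mathrm{sign})*\psi^{\otimes m},\qquad f_\tau(x)=F\big((Wx-\theta)/\tau\big).$$
Then $|F|\le1$. By Fact A.4, every partial derivative of $F$ of order $j$ is bounded by $B^j$. Also, if all coordinates of $Wx-\theta$ exceed $\gamma\tau/2$ in absolute value, then
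$$|f_\tau(x)-f(x)|\le2m\epsilon.\tag{5}$$

**Approximation on the whole input.** Let $q_i$ be the Taylor polynomial of degree $k-1$ at $0$ of $u\mapsto f_{\tau_i}(c_i+\tau_iu)$. Set
$$p^*=\sum_i\rho_i\,q_i(u_i),\qquad\bar f=\sum_i\rho_i\,f_{\tau_i}.$$
Because $x=c_i+\tau_i(u_i(x)+z_i(x))$, we have
$$|f_{\tau_i}(x)-q_i(u_i(x))|\le B\|Wz_i(x)\|_1+\frac{(B\|Wu_i(x)\|_1)^k}{k!}.$$
Multiply by $\rho_i(x)$, sum, and apply part 2 of Theorem 3.2 to the rows of $W$. Use Cauchy–Schwarz on the first term and $\|w\|_1^k\le m^{k-1}\|w\|_k^k$ on the second. This gives
$$\frac1n\sum_{x\in S_{\rm inp}}|\bar f(x)-p^*(x)|\le\frac{2mB\sigma}{\sqrt\epsilon}+\frac{(2mB)^k(k-1)!!}{\epsilon\,k!}\le8\pi lm\epsilon^{3/2}+\frac1\epsilon\Big(\frac{4em^2B^2}{k}\Big)^{k/2}.\tag{6}$$
The last term is at most $e^{-k/2}/\epsilon\le\epsilon$, so the right side is $O(m\epsilon)$.

**The error of $\bar f$.** Since $|\bar f|\le1$, every example has $\frac12|y-\bar f(x)|\le1$. We use this bound for the at most $\eta n$ adversarial examples. We also use it for each clean example such that $y\ne f(x)$, or such that $s(x)>0$ and some coordinate of $Wx-\theta$ is at most $\gamma s(x)$ in absolute value. By condition 4 and Hoeffding's inequality, with probability $1-\delta/3$ there are at most $(\mathsf{opt}+(m+2)\epsilon)n$ such clean examples.

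For every other example, (5) applies to each patch with $\tau_i\le2s(x)$. Hence
$$\tfrac12|y-\bar f(x)|\le m\epsilon+1-\sum_{i:\,\tau_i\le2s(x)}\rho_i(x).$$
By part 1 of Theorem 3.2, these examples contribute at most $(m+13)\epsilon n$ in total. Together with (6), this proves (4). ∎

### 4.2 Distributions without Far-Apart Sets

Our first sufficient condition bounds Gromov's separation distance [Gro99] at the single mass level $\epsilon$. It says nothing about how fast the tails decay.

**Proposition 4.2.** *Let $r\ge1$. Suppose any two Borel sets of $\mathcal D$-mass at least $\epsilon$ are at distance less than $r$, and every slab $\{|\langle v,x\rangle-\theta|\le1\}$ with $|v|=1$ has mass at most $\epsilon$. Then $\mathcal D$ is $(K,\gamma,\epsilon)$-tame with $1/\gamma=O(r\log^2(r/\epsilon))$ and $K=O(\log(1/\gamma))$.*

Call $X$ *$r$-concentrated* if $\mathbb P[|h(X)-\mathbb Eh(X)|>t]\le2e^{-t/r}$ for all $t\geq 0$ and all $1$-Lipschitz $h$. We need two lemmas.

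**Lemma 4.3.** *Under the first hypothesis of Proposition 4.2, there is a set $A$ with $\mathcal D(A)<\epsilon$ such that $\mathcal D$ conditioned on $A^c$ is $O(r)$-concentrated.*

*Proof.* Write $A^r$ for the open $r$-neighborhood of $A$, and call $A$ *isolated* if $\mathcal D(A^r)\le3\mathcal D(A)$. If $\mathcal D(A)\ge\epsilon$, then $\mathcal D(A^r)>1-\epsilon$. So no isolated set has mass in $[\epsilon,2\epsilon]$.

Start from $A_0=\emptyset$. Among the isolated supersets of $A_i$ of mass less than $\epsilon$, choose $A_{i+1}$ with mass within $2^{-i}$ of the supremum. The union $A$ is isolated and has mass less than $\epsilon$. No isolated superset of $A$ has mass in $(\mathcal D(A),2\epsilon]$.

Let $D\subseteq A^c$ have mass in $(0,\epsilon]$. Then $A\cup D$ is not isolated, so
$$\mathcal D(D^r\setminus A)\ge\mathcal D(A^r\cup D^r)-\mathcal D(A^r)>3\mathcal D(D).$$

Now let $h$ be $1$-Lipschitz with median $h_0$, and put $D_i=\{h\ge h_0+ir\}\setminus A$. For $i\ge1$, the hypothesis gives $\mathcal D(D_i)<\epsilon$, and we have $D_i^r\setminus A\subseteq D_{i-1}$. Therefore $\mathcal D(D_i)\le3^{-i}$. The same holds for $-h$. Conditioning on $A^c$ and recentering at the mean change only the constants. ∎

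**Lemma 4.4.** *If $X$ is $r$-concentrated and $0<\zeta\le r$, then $X=\mathbb EX+U+Z$, where $U\preceq LG$ with $L=O(r\log^2(2r/\zeta))$, and $\mathbb E\langle v,Z\rangle^2\le\zeta^2$ for all unit $v$.*

*Proof.* Put $\beta=8r\ln(8r/\zeta)$ and $j=\lceil\log_2(4r/\zeta)\rceil$. Define a stationary Markov chain with $X_0=X$ as follows. Given $X_i$, form $Y_i=X_i+\beta G_i$ with a fresh Gaussian $G_i$, and draw $X_{i+1}$ from the conditional law of $X_i$ given $Y_i$. Set
$$U=\mathbb E[X_0-X_j\mid X_0],\qquad Z=\mathbb E[X_j\mid X_0]-\mathbb EX.$$

The pairs $(X_{i+1},Y_i)$ and $(X_i,Y_i)$ have the same law, so $(Y_i-X_{i+1})/\beta$ is also a standard Gaussian. Thus $(X_0-X_j)/\beta$ is a sum of $2j$ dependent standard Gaussians. Jensen's inequality gives $U\preceq2j\beta G$.

Let $\mathsf M$ be the transition operator of the chain. It preserves means and is a contraction in $L_2$. Let $h$ have mean zero and Lipschitz constant at most $a$, so that $\|h\|_2\le2ar$. Clip $h$ to $[-a\beta/4,a\beta/4]$ and subtract the mean to obtain $h'$. Then $\|h'\|_\infty\le a\beta/2$, and integrating the tail bound gives $\|h-h'\|_2\le2ar\,e^{-\beta/(8r)}$.

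We have $\mathsf Mh'(x)=\mathbb E\,g(x+\beta G)$ for a function $g$ with $|g|\le a\beta/2$. Differentiating the Gaussian density shows that $\mathsf Mh'$ is $(a/2)$-Lipschitz. So one application of $\mathsf M$ halves the Lipschitz constant, up to an $L_2$ error of $2ar\,e^{-\beta/(8r)}$. Starting from $h(x)=\langle v,x-\mathbb EX\rangle$ and iterating,
$$\|\langle v,Z\rangle\|_2=\|\mathsf M^jh\|_2\le2r\,2^{-j}+4r\,e^{-\beta/(8r)}\le\zeta.\qquad∎$$

*Proof of Proposition 4.2.* Take $E_1=\{X\notin A\}$, with $A$ from Lemma 4.3. Apply Lemma 4.4 to the conditional law with $\zeta=\epsilon^2$. Let $a_1$ be the conditional mean, set $\pi_1=1$, $s_1=L$ and $\gamma=1/L$, and divide $U$ and $Z$ by $L$. Conditions 1–3 follow from Lemma 4.4, and condition 4 is the slab hypothesis. ∎

### 4.3 Independent Sources, Convex Measures and Mixtures

In the next result the mixing matrix is unknown and the number of sources is unrestricted.

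**Proposition 4.5.** *Let $X=A\xi$, where $\frac12\le|A^\top v|\le1$ for every unit $v\in\mathbb R^d$. Let the $\xi_i$ be independent and centered, with densities bounded by $1$. If $t\ge1$ satisfies $\mathbb E[\xi_i^2\mathbb 1\{|\xi_i|>t\}]\le\epsilon^6/36$ for all $i$, then $X$ is $(O(\log 2t),\epsilon/(18t),\epsilon)$-tame.*

Stretched-exponential tails allow $t=\mathrm{polylog}(1/\epsilon)$. Bounded $q$-th moments allow $t=O_q(\epsilon^{-6/(q-2)})$.

*Proof.* Clip $\xi_i$ to $[-t,t]$ and subtract the mean to obtain $\xi_i'$. Use a single event of probability one, with $a_1=0$, $\pi_1=1$, $s_1=3t$, $U=A\xi'/(3t)$ and $Z=A(\xi-\xi')/(3t)$.

A centered variable in $[-2t,2t]$ is a conditional expectation of $2t$ times a uniform sign. A uniform sign is a conditional expectation of $\sqrt{\pi/2}$ times a standard Gaussian. Coupling the coordinates independently and using $\|A\|\le1$ gives $U\preceq G$.

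The coordinates of $\xi-\xi'$ are independent and centered, with variance at most $\epsilon^6/36$. This gives condition 3. By Fact A.5, $\langle v,X\rangle$ has density at most $2\sqrt2$. Since $\gamma s_1=\epsilon/6$, condition 4 follows. ∎

We turn to Borell's convex measures [Bor75], the standard heavy-tailed extension of log-concave measures. They include the multivariate Student, Cauchy and Pareto laws, and their restrictions to convex sets. Because the variance may be infinite, we express isotropy through quantiles.

**Proposition 4.6.** *Let $X$ have density proportional to $V^{-(d+\nu)}$, where $V:\mathbb R^d\to(0,\infty]$ is convex and $\nu\ge1$. Suppose that for every unit $v$, the shortest interval containing half the mass of $\langle v,X\rangle$ has length in $[1,\kappa]$. Then $X$ is $(O(\log(\kappa/\epsilon)),\gamma,\epsilon)$-tame with $1/\gamma=\tilde O(\kappa/\epsilon)$.*

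This is the only result that uses the recent proof of the KLS conjecture (Fact A.6).

*Proof.* Let $(Y,H)$ have density proportional to $h^{\nu-1}\exp(-hV(y/h))$ on $\mathbb R^d\times(0,\infty)$. This density is log-concave. Substituting $y=hx$ and integrating over $h$ shows that $Y/H$ has the law of $X$. Scale both variables so that $\mathbb EH=1$. Put $a=\mathbb EY$ and replace $Y$ by $Y-aH$. Now $X=a+Y/H$ and $\mathbb EY=0$. By Fact A.6, $\|H\|_2\le C$ and $\mathbb P[H\le t]\le Ct$.

Consider the log-concave variables
$$\xi_{v,\theta}=\langle v,Y\rangle-\theta H=H\,(\langle v,X-a\rangle-\theta).$$
We have $\|\xi_{v,\theta}\|_2\ge c_0$ for all unit $v$ and all $\theta$. Otherwise, Markov's inequality and the bound on $\mathbb P[H\le t]$ would place half the mass of $\langle v,X\rangle$ in an interval of length less than $1$.

Next let $\theta$ be the midpoint of an interval of length $\kappa$ containing half the mass of $\langle v,X-a\rangle$. Since $\mathbb P[H>4]\le\frac14$, we have $\mathbb P[|\xi_{v,\theta}|\le2\kappa]\ge\frac14$. So $\|\xi_{v,\theta}\|_2\le C\kappa$ by Fact A.6. As $|\theta|=|\mathbb E\xi_{v,\theta}|$, it follows that $\|\langle v,Y\rangle\|_2\le C\kappa$. By Fact A.6, $Y$ is $O(\kappa)$-concentrated.

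The events $E_j=\{2^{-j}<H\le2^{1-j}\}$ with $|j|\le C\log(1/\epsilon)$ have total probability at least $1-\epsilon$. Let $J$ be their number, and let $c_1$ be a small constant. Apply Lemma 4.4 with $\zeta=c_1\epsilon^3/\sqrt J$ to write $Y=U'+Z'$, where $U'\preceq LG$ and $L=\tilde O(\kappa)$. Set
$$a_j=a,\qquad\pi_j=\frac1J,\qquad s_j=2^jJL,\qquad\gamma=\frac{c_1\epsilon}{JL},\qquad(U,Z)=\frac{(U',Z')}{s_jH}\ \text{ on }E_j.$$

On $E_j$ we have $JL\le s_jH\le2JL$. Condition 2 follows from (1), and condition 3 from the choice of $\zeta$. Finally, on $E_j$ the inequality $|\langle v,X-a\rangle-\theta|\le\gamma s_j$ implies $|\xi_{v,\theta}|\le2c_1\epsilon$. By Fact A.6 this event has probability at most $\epsilon$ when $c_1$ is small enough, which is condition 4. ∎

**Proposition 4.7.**

1. *A mixture of $M$ distributions, each obtained from a $(K,\gamma,\epsilon)$-tame distribution by a rigid motion and a dilation by a factor in $[2^{-K},2^K]$, is $(2MK,\gamma,\epsilon)$-tame.*
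2. *If $X$ is rotationally invariant and $|X|/\sqrt d\in[2^{-K},2^K]$ with probability at least $1-\epsilon$, then $X$ is $(O(K),c_0\epsilon,\epsilon)$-tame.*

*Proof.* For part 1, take all the events of all the components, transform their centers, scales and vectors $U,Z$, and multiply each $\pi_j$ by the mixing weight of its component.

For part 2, write $X=H\Theta$, where $H$ is independent of $\Theta=(\mathbb E|G|)\,G/|G|$. Since $\Theta=\mathbb E[G\mid\Theta]$, we have $\Theta\preceq G$. Take $E_j=\{2^{j-1}<H\le2^j\}$, $a_j=0$, $s_j=2^j$, $\pi_j=\mathbb P[E_j]$, $U=X/s_j$ on $E_j$, and $Z=0$. Condition 2 follows from (1). Condition 4 holds because $\langle v,\Theta\rangle$ has density at most $C$. ∎

Components with different values of $\gamma$ can also be mixed, because multiplying all scales by $t\geq1$ replaces $\gamma$ by $\gamma/t$.

## 5 Lower Bounds and Limitations

**The Exponent.** The standard Gaussian is $(1,\epsilon,\epsilon)$-tame. Under this marginal, statistical query algorithms for agnostically learning halfspaces require complexity $d^{\Omega(1/\epsilon^2)}$ [DKPZ21]. So in that model, the exponent $\tilde O(1/\gamma^2)$ in Theorem 4.1 is optimal up to logarithmic factors.

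**Some Structure Is Necessary.** Replacing an $\epsilon$ fraction of any distribution by an LSL distribution makes the LSL lower bound hold, and changes the error of every classifier by at most $\epsilon$. A learner for all such marginals would therefore be a distribution-free learner, which is ruled out under the assumptions of [Dan16].

**Deletion Alone Cannot Control the Moments.** Let $X$ have independent coordinates with density proportional to $e^{-|t|^\alpha}$, where $\alpha<1$. Let $\omega(X)\in[0,1]$ be any weight with mean at least $\frac12$. Bessel's inequality gives
$$\sum_i\mathrm{Cov}(\omega,X_i^k)^2\le\mathrm{Var}(X_1^k).$$
So for fixed even $k$ and large $d$, some coordinate has $\mathbb E[\omega X_i^k]\ge\frac14\mathbb EX_1^k$. This grows faster than $C^kk!$ for every $C$. The estimate (6) therefore cannot be obtained by reweighting the original points.

## 6 Discussion

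The barrier of [BS15] is specific to polynomials. With basis functions produced by filtering, several broad heavy-tailed families are learnable at the Gaussian rate, up to logarithmic factors in the exponent. We leave the following questions open.

1. *One-dimensional assumptions.* Tameness is a condition on the joint distribution. We do not know whether bounded variance and anti-concentration of the one-dimensional projections suffice for runtime $d^{O_\epsilon(1)}$, even when their tails are stretched-exponential.
2. *Mixtures with different shapes.* Our components may differ in location and scale, but each must be roughly isotropic. Can the dependence on $M$ remain polynomial when each component has its own affine transformation?
3. *Testable learning.* Part 2 of Theorem 3.2 holds on every input, but the algorithm does not verify condition 4. An efficient certificate for it would be the main step toward a tester-learner for heavy-tailed marginals.

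## Appendix A: Additional Tools

**Fact A.1 ([AHK12, Zin03]).** *Let $T\ge4$. With at most $N+1$ options and losses in $[0,\Lambda]$, the multiplicative update of Algorithm 1 has regret at most $\Lambda\sqrt T(1+\ln(N+1))$ over $T$ rounds. On a convex set of diameter at most $\Lambda$, with convex losses whose gradients have norm at most $\Lambda$, projected gradient descent with step $1/\sqrt T$ has regret at most $\Lambda^2\sqrt T$. Both bounds hold for every sequence of losses.*

**Fact A.2 ([KKMS08]).** *For every real function $p$ and labeled set $S$, some $t\in[-1,1]$ makes $\mathrm{sign}(p-t)$ err on at most $\frac12\sum_{(x,y)\in S}|y-p(x)|$ examples of $S$.*

**Fact A.3 ([GJ95]).** *If the members of a class of Boolean functions are specified by $a$ real parameters and evaluated by a fixed program using $t$ arithmetic operations and comparisons, then the class has VC dimension $O(at)$.*

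**Fact A.4 (Bernstein's inequality).** *If $\psi\in L_1(\mathbb R)$ has Fourier transform supported in $[-B,B]$, then $\|\psi^{(j)}\|_1\le B^j\|\psi\|_1$ for all $j$.*

**Fact A.5 (Rogozin and Ball; see [RV15]).** *If the $\xi_i$ are independent with densities bounded by $1$, then $\sum_iw_i\xi_i$ has density at most $\sqrt2/|w|$.*

**Fact A.6.** *Every log-concave real random variable $\xi\not\equiv0$ satisfies $\mathbb P[|\xi|\le t\|\xi\|_2]\le Ct$, and hence $\|\xi\|_2\le C\,\mathbb E|\xi|$ [CW01]. A log-concave random vector with variance at most $r^2$ in every direction has Poincaré constant at most $Cr^2$ ([BKL26, Theorem 1.1]; see also [BK26]). It is therefore $O(r)$-concentrated [GM83].*
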